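# Provable Partner Generalization via Joint Strategic Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that collaborate well with their training partners often fail with new ones. We ask what performance can be guaranteed to a team whose members are trained separately. We prove that in every finite game such a team can attain, up to any fixed error, the value of the worst approximate correlated equilibrium. This is the value that no-swap-regret learning guarantees to agents that train together. The agents need no communication or shared seed, and they may train on slightly different games. The guarantee persists when any of them are replaced by unknown partners, at a cost proportional to those partners' regret. Training is a convex form of strategic risk aversion, with time and sample complexity polynomial in the size of the game. The cross-play guarantee extends to finite-horizon Markov games with polynomial dependence on the horizon. We also prove that "correlated" cannot be replaced by "Nash". With private costs, no finite number of samples attains the worst Nash value in cross-play. With purely common payoffs, exponentially many samples can be necessary.

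## 1 Introduction

Robots, assistants and language-model agents are often deployed with teammates they never met in training. Self-play prepares them badly for this. Each training run settles on its own convention, and agents from different runs may have incompatible ones. The standard test of *partner generalization* is therefore *cross-play*, in which each member of a team comes from a different run [8].

Qu, Zhang, Lanzetti and Mazumdar [20] proposed strategic risk aversion as a remedy. Their agents train against adversarial perturbations of their partners and aim at a risk-averse quantal response equilibrium (RQE). They prove that this raises the shared reward in quadratic aggregative games and limits free-riding in symmetric two-player games. Their evidence for good cross-play performance is experimental.

Making separate runs agree is easy, since uniformly random agents always agree. The difficulty is to agree on something good. This leaves the basic question open:

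> What level of performance can be guaranteed with unseen partners in an arbitrary game?

A natural target is what can be guaranteed with familiar partners. Agents that learn together with no swap regret approach the set of correlated equilibria [4], so they earn roughly the value of the worst one or more. We show that separately trained agents can have the same guarantee.

**Contributions:**

- **Generalization in every game (Theorem 4.1).** Separately trained agents attain the worst approximate correlated equilibrium value. In particular, price-of-anarchy bounds for smooth games hold in cross-play. The result also covers teams that include unknown, adaptive partners.
- **A separation from RQE (Proposition 4.4).** No choice of parameters gives the RQE of [20] this property, even across three fixed $2\times2$ games.
- **Markov games (Theorem 4.5).** The cross-play guarantee is attained by Markov policies with polynomially many samples.
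- **Impossibility at the Nash level (Theorems 4.6 and 4.7).** The worst Nash value is unattainable in collaborative games with private costs. It can be exponentially expensive without them. Both bounds are unconditional and apply to all training algorithms.
- **A convergent algorithm (Theorem 5.1).** Multiplicative updates reach our solution at a linear rate in every finite game.

## 2 Related Work

Methods for zero-shot coordination randomize over symmetries [8, 23], restrict the inferences that agents draw [9], or train against populations [22]. Forkel et al. [5] prove that high entropy regularization makes different seeds agree, and show that the agreed policy can be poor. RQE [14] is unique and Lipschitz in the payoffs under monotonicity or related regularity conditions [6, 26]. These results give agreement or stability, but do not compare cross-play with equilibrium performance in general games. Lauffer et al. [13] train against adversaries that must best respond to some partner. Our adversary is similar in spirit, but it controls a whole team and pays for that team's regret, which makes the problem convex.

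Our upper bound builds on classical ideas. Hart and Schmeidler [7] and Nau and McCardle [19] turn dual variables of the correlated equilibrium constraints into a product distribution; see also Myerson [17]. Duals with a welfare objective appear in [10, 18] and, as a zero-sum game, in [24]. Those works use the dual to find equilibria or bound their quality. We use it as the policy to deploy. Regularization as a source of reproducibility in convex problems is studied in [2, 25], and our update rule is magnetic mirror descent [21]. The Markov extension uses payoff-set recursions in the style of [1, 16].

The first lower bound uses the familiar fold in an equilibrium correspondence. The second uses a chain of expanding maps, inspired by Nesterov's Chebyshev–Rosenbrock function [11] and by shadowing in hyperbolic dynamics. It embeds this chain in a game by imitation, as in [3]. To our knowledge, the cross-play guarantees and both lower bounds are new.

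## 3 Problem Setup

There are $N\ge2$ players with finite action sets $\mathcal A_i$. Let $\mathcal A=\prod_i\mathcal A_i$ and $n=\max_i|\mathcal A_i|\ge2$. A game $G=(W,u_1,\dots,u_N)$ consists of a performance measure $W$ and utilities $u_i$, all maps $\mathcal A\to[0,1]$. We extend them to distributions by expectation. The distance $\|G-G'\|$ is the largest difference between corresponding entries.

Following [20], a game is *collaborative* if $u_i=R-c_i(a_i)$ for a shared reward $R$ and private costs $c_i$. We then take $W=R$. It is *common-payoff* if all $c_i=0$. Our positive results need neither assumption.

**Independent training.** A training run makes at most $m$ adaptive queries and outputs a mixed strategy. A query names $a\in\mathcal A$ and returns independent Bernoulli samples with means $W(a),u_1(a),\dots,u_N(a)$. In cross-play, each $x_i$ comes from an independent run, and the team earns $W(x_1\otimes\cdots\otimes x_N)$.

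**Regret.** Let $\Phi_i$ be the set of maps $\mathcal A_i\to\mathcal A_i$. For $q\in\Delta(\mathcal A)$ define
$$g_i(a,\phi)=u_i(\phi(a_i),a_{-i})-u_i(a),\qquad \mathrm{Reg}_i(q)=\max_{\phi\in\Phi_i}g_i(q,\phi)\ge0 .$$
A *correlated equilibrium* (CE) is a $q$ with all regrets zero. A *$\gamma$-Nash equilibrium* is a product distribution with all regrets at most $\gamma$. Let $v_{\rm CE}$ be the least value of $W$ over all CE.

**Joint risk aversion.** An adversary chooses the behavior $q$ of an entire *shadow team* and pays for its regret. For a degree of risk aversion $\tau\in(0,1]$, the risk-adjusted value is
$$v_\tau(G)=\min_{q\in\Delta(\mathcal A)}\Big\{W(q)+\frac1\tau\sum_i\mathrm{Reg}_i(q)\Big\}.$$

**Lemma 3.1.**

1. $v_\tau\ge\min\{W(q):\sum_i\mathrm{Reg}_i(q)\le\tau\}$.
2. In each game, $v_\tau=v_{\rm CE}$ for all sufficiently small $\tau$.
3. Let $W=\frac1N\sum_iu_i$ have maximizer $a^*$. Suppose the game is $(\lambda,\mu)$-smooth [15] with $\mu\ge0$, meaning $\frac1N\sum_iu_i(a_i^*,a_{-i})\ge\lambda W(a^*)-\mu W(a)$ for all $a$. Then $v_\tau\ge\frac{\lambda}{1+\mu}W(a^*)$ for every $\tau\le1$.

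**The shadow solution.** Agent $i$ learns a random *correction* $\xi_i\in\Delta(\Phi_i)$ to the behavior of its shadow. With $\mathrm{Ent}$ denoting Shannon entropy, set
$$L(\xi,q)=W(q)+\frac1\tau\sum_ig_i(q,\xi_i),\qquad F(\xi,q)=L(\xi,q)+\epsilon\sum_i\mathrm{Ent}(\xi_i)-\epsilon\,\mathrm{Ent}(q).$$
For $\epsilon>0$, the function $F$ is strictly concave in $\xi$ and strictly convex in $q$. It has a unique saddle point $(\xi^*,q^*)$, which has full support. A correction defines a stochastic matrix $Q(\xi_i)_{ab}=\xi_i\{\phi:\phi(a)=b\}$.

**Definition 3.2 (shadow solution).** Fix $\alpha\in(0,1)$. The strategy *induced* by $\xi_i$ is the unique $x_i\in\Delta(\mathcal A_i)$ with
$$x_i=(1-\alpha)\,x_iQ(\xi_i)+\alpha\,\mathrm{Unif}(\mathcal A_i).$$
The *shadow solution* $x^*$ consists of the strategies induced by $\xi_1^*,\dots,\xi_N^*$.

Thus each agent plays a strategy that its own correction leaves almost unchanged. The shadow team is discarded after training.

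**Relation to RQE.** In the RQE of [20], with parameters $\epsilon_0,\tau_0>0$, each $x_i$ maximizes
$$\min_p\big\{u_i(x_i,p)+\tau_0^{-1}\mathrm{KL}(p\|x_{-i})\big\}+\epsilon_0\mathrm{Ent}(x_i).$$
Consider a two-player collaborative game with $\epsilon_0\tau_0=1$, and let $\tilde u_i$ be $u_i$ plus the entropy bonus. The analogue of $L$ is
$$R(q_1,q_2)+\sum_i\big[\tilde u_i(x_i,q_{-i})-\tilde u_i(q_i,q_{-i})\big].$$
When $x_2$ maximizes it, the second bracket equals $\epsilon_0\mathrm{KL}(q_2\|x_2)$. The part that depends on $q_2$ is then $u_1(x_1,q_2)+\tau_0^{-1}\mathrm{KL}(q_2\|x_2)$, the objective of player 1's adversary. So RQE lets the shadows $q_1,q_2$ minimize separately. We let them minimize jointly and correlate their actions.

## 4 Free-Lunch and No-Free-Lunch Theorems for Partner Generalization

All proofs are in Appendix A.

### 4.1 Joint Risk Aversion Guarantees Generalization

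Let $\Lambda=\log|\mathcal A|+\sum_i\log|\Phi_i|\le2Nn\log n$. Given $\tau,\delta\in(0,1]$, set
$$\epsilon=\frac{\delta}{3\Lambda},\qquad \alpha=\frac{\delta\tau}{3N},\qquad \eta=\frac{\delta^3\tau^2}{36N^3\Lambda}.\tag{1}$$
These parameters do not depend on the payoffs. Call $x_i$ *trained* if it is induced by some $\xi_i$ within $\ell_1$-distance $\eta$ of the saddle-point correction of some game $G^i$ with $\|G^i-G\|\le\eta$. Different agents may use different games $G^i$.

**Theorem 4.1 (joint risk aversion generalizes).** Let $G$ be any finite game.

1. Every team of trained strategies satisfies $W(x_1\otimes\cdots\otimes x_N)\ge v_\tau(G)-\delta$.
2. More generally, let the agents in $I\subseteq[N]$ use trained strategies. Let the others follow any joint distribution $y$, and put $q=\big(\bigotimes_{i\in I}x_i\big)\otimes y$. Then
$$W(q)\ \ge\ v_\tau(G)-\delta-\frac1\tau\sum_{j\notin I}\mathrm{Reg}_j(q).$$
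3. Every trained strategy satisfies $\|x_i-x_i^*\|_1\le\delta/N$. Hence any two trained teams differ in performance by at most $\delta$.

Independent runs with $m=O(|\mathcal A|\eta^{-2}\log(N|\mathcal A|/\zeta))$ queries each produce trained strategies for all agents with probability at least $1-\zeta$. Their running time is polynomial in $N,|\mathcal A|,1/\tau,1/\delta$ and $\log(1/\zeta)$.

The idea is that $\xi^*$ certifies $L(\xi^*,q)\ge v_\tau-\delta/3$ for every team behavior $q$. An agent that plays a stationary distribution of its correction makes its own term in $L$ vanish, whatever its partners do. Separate runs find nearly the same certificate because the saddle problem is strongly convex–concave.

Part 2 also handles partners that learn during deployment.

**Corollary 4.2 (adaptive partners).** Repeat $G$ for $T$ rounds. Let the agents in $I$ draw fresh actions from trained strategies, and let the others respond to past play in any way. If each of the others has expected swap regret at most $\rho T$, then the expected average performance is at least $v_\tau(G)-\delta-N\rho/\tau$.

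The shadow solution does not depend on labels, so it respects every symmetry of $G$. In a symmetric collaborative game, part 3 therefore implies that any two trained agents pay expected costs within $\delta$ of each other.

**Example 4.3.** Two agents choose $a,b\in\{0,\frac1k,\dots,1\}$ and share the reward $1-(a-b)^2$. Each pair $(a,a)$ is an optimal strict Nash equilibrium, yet cross-play between the two extreme ones earns $0$. In a CE, each recommended action lies within $\frac1{2k}$ of the conditional mean of the partner's action. Hence
$$\mathbb E(a-b)^2=\mathbb E[a(a-b)]+\mathbb E[b(b-a)]\le1/k.$$
For small $\tau$, Theorem 4.1 guarantees cross-play of at least $1-1/k-\delta$.

RQE has no such guarantee. Low risk aversion preserves incompatible conventions, and high risk aversion makes agents guard against dominated actions.

**Proposition 4.4 (RQE misses the benchmark).** There are three $2\times2$ common-payoff games with the following property. For every $\epsilon_0,\tau_0>0$, one of them has RQE $x,x'$, possibly equal, with $R(x_1,x_2')\le v_{\rm CE}-1/400$.

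### 4.2 The Guarantee Extends to Markov Games

Consider a Markov game with horizon $H$, finite state set $\mathcal S$, initial state $s_1$ and transitions $P_h$. The rewards are $r_{i,h}(s,a)\in[0,1/H]$ for $i=0,\dots,N$, where $r_0$ measures performance. Two models are *$\eta$-close* if their rewards differ by at most $\eta$ and their transition distributions by at most $\eta$ in $\ell_1$.

A *public policy* $\sigma$ from $(h,s)$ first draws a public signal from a finite set. The signal determines a distribution $q\in\Delta(\mathcal A)$ and a public continuation policy for each next state. A joint action is drawn from $q$, and each agent is privately told its component. This class contains all correlated Markov policies. It excludes punishments triggered by observed actions, which could only lower the benchmark below.

Let $V_i(\sigma)$ be the expected total of $r_i$. Let $B_i(\sigma)$ be the most that agent $i$ can earn when the others obey. Over public policies from $(1,s_1)$, define
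$$v_\tau^{\rm MG}=\min_\sigma\Big\{V_0(\sigma)+\frac1\tau\sum_{i=1}^N\big(B_i(\sigma)-V_i(\sigma)\big)\Big\}.$$
As in Lemma 3.1, this is at least the worst performance of a public policy whose total incentive to deviate is at most $\tau$.

**Theorem 4.5 (generalization in Markov games).** For $\tau,\delta\in(0,1]$ there are $\eta=1/\mathrm{poly}(N,n,H,1/\tau,1/\delta)$ and a rule mapping models to Markov policies with the following property. If each agent applies the rule to its own model, $\eta$-close to the true one, then the resulting team has $V_0\ge v_\tau^{\rm MG}-\delta$.

Thus $\mathrm{poly}(N,|\mathcal S|,|\mathcal A|,H,1/\tau,1/\delta,\log(1/\zeta))$ generative-model samples per agent suffice with probability $1-\zeta$. For fixed $N$ and $n$, the rule runs in polynomial time.

Plain backward induction would multiply the error bound at every stage. We instead select continuation values from the whole set of achievable payoffs, which moves by only $O(H\eta)$ when the model changes.

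### 4.3 Nash Guarantees Do Not Generalize

One might hope to replace the worst CE by the worst Nash equilibrium. The next two theorems rule this out. They allow the training algorithms to differ across agents, share action labels, know the family of games, and use unlimited computation.

**Theorem 4.6 (impossibility with private costs).** There is a constant $c>0$ such that for every $\delta>0$ there are $\gamma>0$ and a family of two-player collaborative games on fixed finite action sets for which:

1. every $\gamma$-Nash equilibrium of every game has $R\ge1-\delta$;
2. for any training algorithms and any finite budget $m$, some game has expected cross-play reward at most $1-c$.

**Theorem 4.7 (exponential cost with common payoffs).** For every $k\ge1$ there are $\delta,\gamma\ge1/\mathrm{poly}(k)$ and a family of common-payoff games, with $N=4k+8$ players and $\mathrm{poly}(k)$ actions each, for which:

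1. every $\gamma$-Nash equilibrium of every game has $R\ge1-\delta$;
2. any training algorithms with expected cross-play reward at least $1-2\delta$ on every game need $m\ge2^k/(12(N+1))$;
3. each game can be learned to entrywise accuracy $\eta$, with probability $1-\zeta$, from $\mathrm{poly}(1/\eta,\log(1/\zeta))$ queries.

By part 3, polynomially many samples suffice on this family both for near-optimal self-play and for the guarantee of Theorem 4.1. The exponential cost comes from requiring Nash-level performance in cross-play.

Both proofs use the fact that the mean output of a training run is a Lipschitz function of the game. In the first family, the good profiles admit no continuous selection. In the second, every continuous selection has exponential length.

## 5 Algorithm Design

Each agent estimates the game from its own samples and runs the following procedure alone.

**Shadow play.** Start from uniform $\xi^0,q^0$ and set $\beta=\epsilon\tau^2/N$. Repeat
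$$\xi_j^{t+1}(\phi)\propto\Big[\xi_j^t(\phi)\,e^{\beta g_j(q^t,\phi)/\tau}\Big]^{\frac1{1+\beta\epsilon}}\quad(j\in[N]),\qquad q^{t+1}(a)\propto\Big[q^t(a)\,e^{-\beta L(\xi^t,a)}\Big]^{\frac1{1+\beta\epsilon}}.$$
Agent $i$ outputs the strategy induced by its last iterate $\xi_i^t$.

**Theorem 5.1 (linear convergence).** In every finite game,
$$\sum_j\mathrm{KL}(\xi_j^*\|\xi_j^t)+\mathrm{KL}(q^*\|q^t)\le\Lambda\,(1+\epsilon^2\tau^2/N)^{-t}.$$

The proof, in Appendix B, follows the analysis of [21]. The gain $g_j(q,\phi)$ is a sum over $a_j$ of terms that depend only on $(a_j,\phi(a_j))$. So the values $\phi(a_j)$ stay independent under $\xi_j^t$, and it suffices to store the matrix $Q(\xi_j^t)$. Each iteration takes $O(Nn|\mathcal A|)$ operations.

**Large aggregative teams.** Suppose that $a_i\in\{0,\dots,n-1\}$, that $W$ depends only on $\sum_ja_j$, and that $u_i$ depends only on $(a_i,\sum_ja_j)$. Then there are $\mathrm{poly}(N,n)$ distinct payoffs. For each value of the sum, $q^t$ is proportional to a product of per-agent weights, so dynamic programming computes the required marginals. Time and samples are then polynomial in $N$.

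**Large policy classes.** Parts 1–3 of Theorem 4.1 hold, with the same proof, when $\Phi_i$ consists of the identity and the constant maps. The benchmark then refers to coarse correlated equilibria, and $\Lambda=O(N\log n)$. The tolerated model error depends only logarithmically on $n$, so actions may be entire policies in a partially observed environment.

## 6 Conclusion

Separately trained agents can secure the worst-case performance of correlated equilibrium, both with each other and with unknown low-regret partners. They cannot in general secure that of Nash equilibrium. The positive result comes from making agents risk-averse toward one jointly chosen shadow team. A natural next question is whether the same guarantee is possible with $\mathrm{poly}(N,n)$ queries in unstructured games.

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 3.1

A CE exists, so $v_\tau\le v_{\rm CE}\le1$. A minimizer in the definition of $v_\tau$ therefore has total regret at most $\tau$. This proves part 1.

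By linear programming duality, there are multipliers $y_{i\phi}\ge0$ with $v_{\rm CE}=\min_q\{W(q)+\sum_{i,\phi}y_{i\phi}g_i(q,\phi)\}$. If $1/\tau\ge\max_i\sum_\phi y_{i\phi}$, then $v_\tau\ge v_{\rm CE}$. This proves part 2.

For part 3, deviating to $a_i^*$ shows that $\sum_i\mathrm{Reg}_i(q)\ge N\big(\lambda W(a^*)-(1+\mu)W(q)\big)$. Now use $\mathrm{Reg}_i\ge0$ and $1/\tau\ge1/(N(1+\mu))$. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Write $z=(\xi_1,\dots,\xi_N,q)$ and $\|z\|^2=\sum_i\|\xi_i\|_1^2+\|q\|_1^2$. Divergences between such tuples are summed over blocks. By Pinsker's inequality, $\mathrm{KL}(z\|z')\ge\frac12\|z-z'\|^2$.

Let $M(z)=(-\nabla_\xi L,\nabla_qL)$. Since $L$ is a linear term plus a bilinear term,
$$\langle M(z)-M(z'),z-z'\rangle=0.\tag{2}$$
The first-order condition at the saddle point $z^*$ is that
$$M(z^*)+\epsilon\log z^*\ \text{ is constant on each block.}\tag{3}$$

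**Lemma A.1 (stability).** If $\|G-G'\|\le\eta$, their saddle points satisfy $\|z-z'\|\le3N\eta/(\tau\epsilon)$.

*Proof.* Let $M'$ be the operator of $G'$. By Pinsker's inequality, (3) and (2),
$$\epsilon\|z-z'\|^2\le\epsilon\langle\log z-\log z',z-z'\rangle=\langle M'(z')-M(z),z-z'\rangle=\langle M'(z')-M(z'),z-z'\rangle.$$
The entries of $M'(z')-M(z')$ have absolute value at most $2\eta/\tau$ in each $\xi$-block and at most $(1+2N/\tau)\eta$ in the $q$-block. For $N\ge2$ and $\tau\le1$ we have $4N/\tau^2+(1+2N/\tau)^2\le9N^2/\tau^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma A.2 (certificate).** For every $q\in\Delta(\mathcal A)$, $L(\xi^*,q)\ge v_\tau-\epsilon\Lambda$.

*Proof.* Let $\xi$ maximize $L(\cdot,q^*)$. Then $L(\xi,q^*)=W(q^*)+\frac1\tau\sum_i\mathrm{Reg}_i(q^*)\ge v_\tau$. The saddle inequalities give
$$L(\xi^*,q)+\epsilon\sum_i\log|\Phi_i|\ge F(\xi^*,q)\ge F(\xi,q^*)\ge v_\tau-\epsilon\log|\mathcal A|.\qquad∎$$

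*Proof of Theorem 4.1.* Let $x_i$ be trained, with correction $\xi_i$. By Lemma A.1 and (1),
$$\|\xi_i-\xi_i^*\|_1\le\eta+\frac{3N\eta}{\tau\epsilon}\le\frac{4N\eta}{\tau\epsilon}=\frac{\alpha\delta}{N}=:D.$$
Write $Q_i=Q(\xi_i)$ and $Q_i^*=Q(\xi_i^*)$. Their rows are marginals of $\xi_i$ and $\xi_i^*$, so corresponding rows differ by at most $D$ in $\ell_1$. Definition 3.2 gives $\|x_iQ_i-x_i\|_1\le2\alpha$. Hence $\|x_iQ_i^*-x_i\|_1\le2\alpha+D$.

Take $q$ as in part 2. For $i\in I$ we have $q=x_i\otimes q_{-i}$, so
$$g_i(q,\xi_i^*)=u_i(x_iQ_i^*,q_{-i})-u_i(x_i,q_{-i})\le\tfrac12\|x_iQ_i^*-x_i\|_1\le\alpha+D/2\le2\alpha .$$
For $j\notin I$ we have $g_j(q,\xi_j^*)\le\mathrm{Reg}_j(q)$. Lemma A.2 now yields
$$W(q)\ge v_\tau-\epsilon\Lambda-\frac{2N\alpha}{\tau}-\frac1\tau\sum_{j\notin I}\mathrm{Reg}_j(q).$$
Since $\epsilon\Lambda+2N\alpha/\tau=\delta$, part 2 follows. Part 1 is the case $I=[N]$.

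For part 3, the identity
$$x_i-x_i^*=(1-\alpha)\big[(x_i-x_i^*)Q_i+x_i^*(Q_i-Q_i^*)\big]$$
gives $\|x_i-x_i^*\|_1\le D/\alpha=\delta/N$. Each trained team is therefore within total variation distance $\delta/2$ of the shadow solution.

Finally, let each run query all joint actions equally often. Hoeffding's inequality [12] and a union bound give $\|G^i-G\|\le\eta$ for all $i$ with the stated $m$. By Theorem 5.1, $O(N\epsilon^{-2}\tau^{-2}\log(\Lambda/\eta))$ iterations then reach accuracy $\eta$. The induced strategy is the solution of a linear system. ∎

*Proof of Corollary 4.2.* In each round, the actions of the agents in $I$ are independent of each other and of the remaining agents' actions. The expected empirical distribution thus has the form $q=(\bigotimes_{i\in I}x_i)\otimes y$. A maximum of expectations is at most the expected maximum, so $\mathrm{Reg}_j(q)\le\rho$ for $j\notin I$. Apply part 2. ∎

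### A.3 Proof of Proposition 4.4

The RQE best response $x_i$ is unique and continuous in $x_{-i}$. Together with its adversary $p_i$, it satisfies
$$x_i\propto\exp\big(u_i(\cdot,p_i)/\epsilon_0\big),\qquad p_i\propto x_{-i}\exp\big(-\tau_0u_i(x_i,\cdot)\big).$$
Identify each distribution with its probability of the first action, and let $\operatorname{logit}x=\log\frac{x}{1-x}$. The three games are
$$R_1=\begin{pmatrix}0.01&0.01\\0&0\end{pmatrix},\qquad R_2=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad R_3=\begin{pmatrix}1&0\\0.6&0.5\end{pmatrix}.$$

**Case 1: $\epsilon_0>0.01$.** In $R_1$ we have $v_{\rm CE}=0.01$. Every RQE has $1-x_1\ge1/(1+e)>1/4$, so it loses more than $1/400$.

**Case 2: $\epsilon_0\le0.01$ and $\epsilon_0\tau_0\le1/2$.** In $R_2$ we have $v_{\rm CE}=1/2$. Suppose $\operatorname{logit}x_{-i}\ge0.9/\epsilon_0$. Then $\operatorname{logit}p_i\ge0.9/\epsilon_0-\tau_0\ge40$, so $\operatorname{logit}x_i=(2p_i-1)/\epsilon_0\ge0.9/\epsilon_0$. Brouwer's theorem gives an RQE in this region. Its mirror image is also an RQE, and their cross-play reward is at most $2e^{-90}$.

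**Case 3: $\epsilon_0\le0.01$ and $\epsilon_0\tau_0>1/2$.** In $R_3$ the first column is strictly dominant, so $v_{\rm CE}=1$. Take $x_1\le1/2$ and let $x_2$ be the best response. Then $\epsilon_0\operatorname{logit}x_2=0.1+0.9p_2\ge0.1$, so $x_2\ge0.99$. Since $\tau_0>50$,
$$\operatorname{logit}p_2=\operatorname{logit}x_1-\tau_0(0.9x_2-0.5)\le-19.$$
Thus $\operatorname{logit}x_2\le0.11/\epsilon_0\le0.22\,\tau_0$.

Let $x_1^+$ be the best response to $x_2$, and suppose $x_1^+>1/2$. Then $\operatorname{logit}p_1=\operatorname{logit}x_2-\tau_0(0.1+0.9x_1^+)<0$. This forces $\epsilon_0\operatorname{logit}x_1^+=0.9p_1-0.5<0$, a contradiction. So $x_1\mapsto x_1^+$ maps $[0,1/2]$ into itself. A fixed point gives an RQE with reward at most $0.8$. ∎

### A.4 Proof of Theorem 4.5

**Step 1: Payoff sets.** Let $E_h(s)\subset[0,1]^{2N+1}$ be the set of vectors $e=(V_0,\dots,V_N,B_1,\dots,B_N)$ of public policies from $(h,s)$, with $E_{H+1}(s)=\{0\}$. Given $q\in\Delta(\mathcal A)$ and continuation vectors $e'=(e'(s'))_{s'}$, let $\Gamma(q,e')$ have coordinates
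$$V_i=\mathbb E_{a\sim q}(r_{i,h}+P_hV_i')(s,a),\qquad B_i=\max_{\phi\in\Phi_i}\mathbb E_{a\sim q}(r_{i,h}+P_hB_i')(s,\phi(a_i),a_{-i}).$$
Dynamic programming for the deviating agent shows that $E_h(s)$ is the convex hull of all $\Gamma(q,e')$ with $e'(s')\in E_{h+1}(s')$. The convex hull comes from the public signal. In particular, $E_h(s)$ is compact and convex.

The map $\Gamma$ is $1$-Lipschitz in $e'$ in the sup norm. It changes by at most $2\eta$ between $\eta$-close models. Hence the payoff sets of $\eta$-close models are within sup-norm Hausdorff distance $2H\eta$.

**Step 2: Stage games.** Let $\ell(e)=V_0+\frac1\tau\sum_{i\ge1}(B_i-V_i)$ and $v_h(s)=\min_{E_h(s)}\ell$, so that $v_1(s_1)=v_\tau^{\rm MG}$. We have $v_h(s)\ge0$ because $B_i\ge V_i$. Backward induction gives a policy with $B_i=V_i$ for all $i$, so $v_h(s)\le(H-h+1)/H$. With $\rho=\delta/(6NH)$, define
$$e_h^*(s)=\arg\min_{e\in E_h(s)}\psi(e),\qquad\psi(e)=\ell(e)+\rho\|e\|_2^2.$$
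Then $\ell(e_h^*(s))\le v_h(s)+3N\rho$. Let $G_{h,s}$ be the game with
$$W=(r_{0,h}+P_hv_{h+1})(s,\cdot),\qquad u_i=(r_{i,h}+P_hB^*_{i,h+1})(s,\cdot),$$
where $B^*_{i,h+1}$ is the corresponding coordinate of $e^*_{h+1}$. Its entries lie in $[0,1]$.

For any $q$, the $B_i$-coordinate of $\Gamma(q,e_{h+1}^*)$ is $u_i(q)+\mathrm{Reg}_i(q)$. Therefore
$$v_h(s)\le\ell\big(\Gamma(q,e^*_{h+1})\big)=\mathbb E_q\big[r_{0,h}+P_h\ell(e^*_{h+1})\big]+\frac1\tau\sum_i\mathrm{Reg}_i(q)\le W(q)+\frac1\tau\sum_i\mathrm{Reg}_i(q)+3N\rho.$$
Minimizing over $q$ gives
$$v_\tau(G_{h,s})\ge v_h(s)-\delta/(2H).\tag{4}$$

**Step 3: Stability.** Suppose an agent has compact convex sets $\hat E_h(s)\subset[0,1]^{2N+1}$ within Hausdorff distance $\kappa$ of $E_h(s)$. It uses them to define $\hat v$ and $\hat e^*$. On the cube, $\ell$ is $3N/\tau$-Lipschitz and $\psi$ is $9N/\tau$-Lipschitz in the sup norm. Thus $|\hat v-v|\le3N\kappa/\tau$.

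Choose $e\in E_h(s)$ within $\kappa$ of $\hat e^*$. Comparing the two minimizers gives $\psi(e)\le\psi(e^*)+18N\kappa/\tau$. Strong convexity then gives $\rho\|e-e^*\|_2^2\le18N\kappa/\tau$. So the agent's stage games, clipped to $[0,1]$, differ from the true $G_{h,s}$ by at most
$$2\eta+\frac{3N\kappa}{\tau}+\sqrt{\frac{18N\kappa}{\rho\tau}}.$$
Take $\kappa=3H\eta$. For an inverse-polynomial $\eta$, this bound is below the tolerance in (1) for accuracy $\delta/(2H)$.

**Step 4: Performance.** At each $(h,s)$, every agent runs shadow play on its own stage game. By Theorem 4.1 and (4), the resulting product distribution $x_{h,s}$ satisfies
$$\mathbb E_{a\sim x_{h,s}}(r_{0,h}+P_hv_{h+1})(s,a)\ge v_h(s)-\delta/H.$$
Summing along a trajectory gives $V_0\ge v_1(s_1)-\delta$. The sample bound follows by estimating each reward and transition probability separately.

**Step 5: Running time.** The exact payoff sets of the agent's model are within $2H\eta$ of the true ones. It remains to approximate them within $H\eta$.

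Fix $N$ and $n$. The map $\Gamma$ depends on $e'$ only through $((P_he')(s,a))_{a\in\mathcal A}$, which lies in a cube of constant dimension. Suppose the next-stage sets are convex hulls of polynomially many points. For each point of a grid of mesh $\iota$ in that cube, a linear program decides whether it is within $\iota$ of an attainable value. Evaluate $\Gamma$ on the accepted points and on an $\iota$-net of $\Delta(\mathcal A)$, clip to the unit cube, and take the convex hull. This uses $\mathrm{poly}(1/\iota)$ points and adds Hausdorff error $O(\iota)$ per stage. Take $\iota$ to be a small multiple of $\eta$. Minimizing $\ell$ and $\psi$ then amounts to linear and convex quadratic programming. ∎

### A.5 Proof of Theorem 4.6

**Lemma A.3.** Let $\bar x_i(G)$ be the expected output of a training run with budget $m$. The expected cross-play performance is $W(\bar x_1\otimes\cdots\otimes\bar x_N)$, and
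$$\|\bar x_i(G)-\bar x_i(G')\|_1\le2m(N+1)\|G-G'\|.$$

*Proof.* The first claim follows from independence and multilinearity. For the second, use the same internal randomness in both games and couple each Bernoulli sample optimally. The runs differ with probability at most $m(N+1)\|G-G'\|$. ∎

**The games.** For $\theta\in[-1,1]$ let
$$P_\theta(a)=\tfrac14a^4-\tfrac12a^2-\theta a,\qquad p_\theta(a)=P_\theta'(a)=a^3-a-\theta.$$
The players choose $a$ and $b$ from a uniform grid in $[-2,2]$. Set
$$R=1-\frac{(a-b)^2+p_\theta(a)^2}{C},\qquad c_1(a)=\frac{P_\theta(a)-p_\theta(a)^2+C_0}{C},\qquad c_2=0.$$
The absolute constants $C_0,C$ are chosen so that $c_1\ge0$ and all payoffs lie in $[0,1]$. Up to a positive affine change, player 1's utility is $-(a-b)^2-P_\theta(a)$.

**All equilibria are good.** First allow all actions in $[-2,2]$. Each utility is strictly concave in the player's own action, since $2+P_\theta''=1+3a^2>0$. So every Nash equilibrium is pure. Player 2's optimality gives $b=a$. Player 1's optimality gives $p_\theta(a)=0$, where the endpoints are excluded by $p_\theta(-2)<0<p_\theta(2)$. Thus $R=1$ at every equilibrium.

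Now let the mesh and $\gamma$ tend to zero. Any sequence of parameters and $\gamma$-Nash equilibria has a subsequence converging weakly to a Nash equilibrium of one of these continuous games. Hence part 1 holds, uniformly in $\theta$, for a fine enough grid and small enough $\gamma$.

**Cross-play is bad.** Let $c=1/(36^2C)$, and suppose expected cross-play exceeds $1-c$ for every $\theta$. By Lemma A.3, the mean $\mu(\theta)$ of $a$ under $\bar x_1$ is continuous in $\theta$. Independence gives $\operatorname{Var}(a)\le\mathbb E(a-b)^2\le36^{-2}$. Also $\mathbb E\,p_\theta(a)^2\le36^{-2}$. Since $p_\theta$ is $11$-Lipschitz,
$$|\mu(\theta)^3-\mu(\theta)-\theta|\le\tfrac{12}{36}=\tfrac13.$$
This forces $\mu(-1)<-1$ and $\mu(1)>1$. So there are $\theta_1<\theta_2$ with $\mu(\theta_1)=-\frac12$ and $\mu(\theta_2)=\frac12$. The same inequality gives $\theta_1\ge\frac38-\frac13>0$ and $\theta_2\le-\frac38+\frac13<0$, a contradiction. ∎

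### A.6 Proof of Theorem 4.7

**Step 1: A family of functions.** Let $K=k+2$. Define $T(t)=4\cos(\pi t/2)$ for $|t|\le2$ and $T(t)=-4$ otherwise. The function $T$ is even and has a Lipschitz derivative. Moreover,
$$|T(t)|<3\quad\Longrightarrow\quad|t|<2\ \text{ and }\ |T'(t)|\ge2.\tag{5}$$

The variables are $y\in[-6,6]^2$ and two *chains*, indexed by $D\in\{+,-\}$. Chain $D$ consists of $r_D\in[0,1]$ and $z_{D,1},\dots,z_{D,k}\in[-6,6]$. Together they form a point $Z$ in a box of dimension $d=2k+4$.

Each chain has two parameters, a level $\sigma_D\in[0,K]$ and a unit vector $v_D\in\mathbb R^2$. With centers $y_+=(-2,0)$ and $y_-=(2,0)$, put
$$z_{D,0}=\langle v_D,y-y_D\rangle,\qquad e_{D,j}=z_{D,j}-T(z_{D,j-1}),\qquad w_{D,j}=(\sigma_Dr_D-j)_+^2,$$
$$f_\theta(Z)=\sum_{D}\Big[r_D-1-\sum_{j=1}^kw_{D,j}\,e_{D,j}^2\Big]\le0 .$$
The parameters move with $\theta\in[0,4]$, at constant speed on each piece:

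| $\theta$ | $\sigma_+$ | $\sigma_-$ | $v_+$ | $v_-$ |
|---|---|---|---|---|
| $[0,1]$ | $K$ | $0$ | rotates from $(-1,0)$ to $(1,0)$ | $(1,0)$ |
| $[1,2]$ | $K$ | $0\to K$ | $(1,0)$ | $(1,0)$ |
| $[2,3]$ | $K\to0$ | $K$ | $(1,0)$ | $(1,0)$ |
| $[3,4]$ | $0$ | $K$ | $(1,0)$ | rotates from $(1,0)$ to $(-1,0)$ |

Since $T$ is even, $f_0=f_1$ and $f_3=f_4$. Whenever both levels are positive, $z_{+,0}-z_{-,0}=4$.

**Step 2: Approximate stationary points are nearly optimal.**

**Lemma A.4.** Let $\omega=128^{-4}K^{-10}$. If $\langle\nabla f_\theta(Z),Z'-Z\rangle\le\omega$ for all $Z'$ in the box, then $f_\theta(Z)\ge-1/(4K)$.

*Proof.* Fix a chain and drop its index. We have
$$\partial_rf=1-2\sigma\sum_j(\sigma r-j)_+e_j^2.$$
Moving $r$ to $0$ shows that $2\sigma r\sum_j(\sigma r-j)_+e_j^2\le r+\omega\le2$. Hence, for $j<k$,
$$w_{j+1}>0\quad\Longrightarrow\quad|e_j|\le1.\tag{6}$$

Put $\lambda_j=w_je_j$ and $\lambda_{k+1}=0$, so that $\partial_{z_j}f=-2\lambda_j+2\lambda_{j+1}T'(z_j)$. We prove $|\lambda_j|\le K\sqrt\omega$ by induction on $j$.

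First suppose $\lambda_{j+1}T'(z_j)=0$. Moving $z_j$ to $T(z_{j-1})$ gives $2w_je_j^2\le\omega$. Since $w_j\le K^2$, the bound follows.

Otherwise $w_{j+1}>0$ and $|z_j|<2$. By (6), $|T(z_{j-1})|<3$. By (5), $|z_{j-1}|<2$ and $|T'(z_{j-1})|\ge2$. There are two subcases.

- If $j\ge2$, then $z_{j-1}$ can move by $1$ in either direction, so $|\partial_{z_{j-1}}f|\le\omega$. This gives $|\lambda_j|\le|\lambda_{j-1}|/2+\omega/4\le K\sqrt\omega$.
- If $j=1$, the other chain contributes nothing to $\nabla_yf$. Indeed, either its level is $0$, or its coordinate $z_0$ exceeds $2$ in absolute value, where $T'=0$. Thus $\nabla_yf=2\lambda_1T'(z_0)v_D$. The points $y_D\pm3v_D$ lie in the box, and moving $y$ to them changes $z_0$ by at least $1$ in each direction. So $|\lambda_1|\le\omega/4$.

This completes the induction. Since $|e_j|\le10$,
$$w_je_j^2\le10K\sqrt\omega,\qquad(\sigma r-j)_+e_j^2=|\lambda_j|^{1/2}|e_j|^{3/2}\le32K^{1/2}\omega^{1/4}.$$
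The second bound gives $\partial_rf\ge1-64K^{5/2}\omega^{1/4}=\frac12$. Moving $r$ to $1$ then shows $1-r\le2\omega$. Summing over both chains,
$$f\ge-4\omega-20K^2\sqrt\omega\ge-1/(4K).\qquad∎$$

**Step 3: The games.** Choose $L_0=\mathrm{poly}(k)\ge1$ bounding $|f|$, the Lipschitz constants of $f$ in $Z$ and in $\theta$, and the Lipschitz constant of $\nabla f$ in $Z$. For each coordinate $l\in[d]$, create two players. They choose $a_l$ and $b_l$ from a grid of mesh at most $h\le1$ in that coordinate's interval. The common reward is
$$R_\theta=1+\frac{\Pi_\theta}{145\,dL_0}\in[0,1],\qquad\Pi_\theta(a,b)=f_\theta(a)-L_0\|a-b\|_2^2.$$
These games satisfy $G_0=G_1$, $G_3=G_4$ and $\|G_\theta-G_{\theta'}\|\le|\theta-\theta'|$.

Under a product distribution, let $\bar a=\mathbb Ea$ and $\operatorname{Var}a=\mathbb E\|a-\bar a\|_2^2$. Then $|\mathbb Ef(a)-f(\bar a)|\le\frac{L_0}2\operatorname{Var}a$ and $\mathbb E\|a-b\|_2^2=\operatorname{Var}a+\mathbb E\|b-\bar a\|_2^2$. Hence
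$$f(\bar a)-\tfrac32L_0\operatorname{Var}a-L_0\,\mathbb E\|b-\bar a\|_2^2\ \le\ \mathbb E\,\Pi\ \le\ f(\bar a).\tag{7}$$

**Step 4: All equilibria are good.** Suppose no player can raise $\mathbb E\Pi$ by more than $h^2$. Player $b_l$ can deviate to the grid point nearest $\bar a_l$, so $\mathbb E(b_l-\bar a_l)^2\le2h^2$.

Up to a constant, player $a_l$'s payoff from an action $t$ is
$$\chi(t)=\mathbb Ef(t,a_{-l})-L_0\,\mathbb E(t-b_l)^2.$$
This function is $L_0$-strongly concave and $25L_0$-Lipschitz, and its derivative is $3L_0$-Lipschitz. Its maximum over the whole interval exceeds $\mathbb E\chi(a_l)$ by at most $26L_0h$. Strong concavity gives $\mathbb E\chi(a_l)\le\chi(\bar a_l)-\frac{L_0}2\operatorname{Var}a_l$. Therefore
$$\operatorname{Var}a_l\le52h,\qquad\max\chi-\chi(\bar a_l)\le26L_0h.$$
Evaluating $\chi$ at $\bar a_l+\sqrt h\,(t-\bar a_l)$ now shows that $\chi'(\bar a_l)(t-\bar a_l)=O(L_0\sqrt h)$ for every $t$ in the interval, as an upper bound. Also,
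$$|\chi'(\bar a_l)-\partial_lf(\bar a)|\le L_0\sqrt{\operatorname{Var}a}+2L_0|\bar a_l-\mathbb Eb_l|=O(L_0\sqrt{dh}).$$
Summing over $l$ gives $\langle\nabla f(\bar a),Z'-\bar a\rangle\le O(L_0d^{3/2}\sqrt h)$ for all $Z'$ in the box.

Choose $h=1/\mathrm{poly}(k)$ small enough. Then Lemma A.4 applies to $\bar a$, and (7) gives $\mathbb E\Pi\ge-1/(4K)-O(L_0dh)\ge-1/(2K)$. This proves part 1 with
$$\delta=\frac1{290\,dL_0K},\qquad\gamma=\frac{h^2}{145\,dL_0}.$$

**Step 5: Good cross-play needs an exponentially long path.** Suppose expected cross-play is at least $1-2\delta$ for all $\theta$. Let $Z(\theta)$ be the mean of $a$ under the expected outputs. By (7), $f_\theta(Z(\theta))\ge-1/K$. By Lemma A.3, each coordinate of $Z(\theta)$ is $12m(N+1)$-Lipschitz. Identical games give identical expected outputs, so $Z(0)=Z(1)$ and $Z(3)=Z(4)$.

When $\sigma_D=K$, the bound on $f$ gives $r_D\ge1-1/K$. Then $w_{D,j}\ge1$ for all $j\le k$, and so $|e_{D,j}|\le1$. This holds for chain $+$ on $[0,2]$ and for chain $-$ on $[2,4]$. Call these the chains' *active intervals*.

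A *crossing* of a continuous function is an interval at one end of which the function is $0$, and at the other end of which it has absolute value at least $2$.

Since $y(0)=y(1)$ and $v_+$ reverses, $z_{+,0}$ takes opposite values at $\theta=0$ and $\theta=1$. So it vanishes somewhere in $[0,1]$. Likewise, $z_{-,0}$ vanishes somewhere in $[3,4]$. At $\theta=2$ the two differ by $4$, so one has absolute value at least $2$. Hence some chain's coordinate $z_0$ has a crossing inside that chain's active interval.

At the two ends of a crossing of $z_{j-1}$, the function $T(z_{j-1})$ equals $4$ and $-4$. Since $|e_j|\le1$, the coordinate $z_j$ is at least $3$ at one end and at most $-3$ at the other. It vanishes in between, so the interval splits into two crossings of $z_j$. By induction, $z_k$ has $2^k$ crossings with disjoint interiors. Its total variation on an interval of length $2$ is therefore at least $2^{k+1}$. So $24m(N+1)\ge2^{k+1}$, which proves part 2.

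**Step 6: Learning the game.** Take a grid of mesh $\eta/5$ in $[0,4]$. For each pair of grid games, choose a joint action on which they differ most. Estimate these $O(\eta^{-2})$ entries to within $\eta/5$. Output any grid game within $2\eta/5$ of all the estimates.

The grid game nearest in $\theta$ qualifies. Any other qualifying game is within $4\eta/5$ of it on their chosen entry, and hence on every entry. The output is therefore within $\eta$ of the true game. This proves part 3. ∎

## B Convergence Guarantee for Shadow Play

We use the notation of Appendix A.2. Since $|g_i|\le1$, the Cauchy–Schwarz inequality gives
$$|\langle M(z)-M(z'),w\rangle|\le\frac{\sqrt N}{\tau}\,\|z-z'\|\,\|w\|.$$
One update $z\mapsto z^+$ makes $\beta M(z)+(1+\beta\epsilon)\log z^+-\log z$ constant on each block. Subtract $\beta$ times the expression in (3) and pair the result with $z^*-z^+$. This yields
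$$(1+\beta\epsilon)\,\mathrm{KL}(z^*\|z^+)+\beta\epsilon\,\mathrm{KL}(z^+\|z^*)+\mathrm{KL}(z^+\|z)=\mathrm{KL}(z^*\|z)+\beta\langle M(z)-M(z^*),z^*-z^+\rangle.$$
By (2), the last term equals $\beta\langle M(z)-M(z^+),z^*-z^+\rangle$. Since $\beta=\epsilon\tau^2/N$, it is at most
$$\frac12\|z-z^+\|^2+\frac{\beta^2N}{2\tau^2}\|z^*-z^+\|^2\le\mathrm{KL}(z^+\|z)+\beta\epsilon\,\mathrm{KL}(z^+\|z^*).$$
Thus $(1+\beta\epsilon)\,\mathrm{KL}(z^*\|z^+)\le\mathrm{KL}(z^*\|z)$. The uniform start satisfies $\mathrm{KL}(z^*\|z^0)\le\Lambda$, and Theorem 5.1 follows. ∎

## C Limitations

The benchmark is a worst-case equilibrium value and can lie far below the team optimum. How small $\tau$ must be for $v_\tau$ to equal the exact CE value depends on the game. The shadow solution is a training rule and need not be a Nash equilibrium; Theorem 4.6 shows that independent runs cannot reliably produce one in general.

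In unstructured games, the cost is polynomial in the number of joint actions and hence exponential in $N$. In Markov games, the exponent of the running time depends on $N$ and $n$, and we prove the cross-play guarantee but not the extension to arbitrary partners. We report no experiments and do not analyze neural function approximation.
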